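# Multi-block alternating direction method for variational inequality problems with linear equality constraints: which blocks need correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Gauss–Seidel alternating direction method (ADM) for monotone variational inequalities with linear equality constraints and any number of blocks. We assume that a primal-dual solution exists and that the subproblems are strongly monotone. For separable mappings we prove two main results. First, the direct extension of ADM converges for all problems with a given orthogonality pattern of the constraint blocks if and only if the pattern is consistently ordered in the sense of Young. Second, if block $i$ reads each later block $j$ with a delay of $j-i$ sweeps, then ADM converges without correction for arbitrary constraint matrices, any penalty parameter and arbitrarily small positive proximal parameters. No shorter fixed delays have this property. In both cases the residual of the last iterate is $o(1/\sqrt k)$. For nonseparable Lipschitz mappings and positive proximal parameters, we determine the sets of blocks whose modification can guarantee convergence in a suitable order. They are the sets that meet every edge of the coupling graph of the mapping and every odd cycle of the coupling graph of the constraints.

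**Keywords**—variational inequality problems, multi-block alternating direction method, correction step, consistent ordering, global convergence

## I. INTRODUCTION

Let $f:R^n\to R^n$ be continuous and monotone. We consider the variational inequality (VI) problem of finding $x^*\in S$ with
$$(x-x^*)^\top f(x^*)\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X\mid Ax=b\},\tag{1}$$
where $A\in R^{m\times n}$. The variable consists of $p$ blocks, $x=(x_1,\dots,x_p)$. Accordingly $f=(f_1,\dots,f_p)$, $A=(A_1,\dots,A_p)$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, with each $\mathcal X_i$ nonempty, closed and convex. We call $f$ *separable* if each $f_i$ depends only on $x_i$.

Put $T=f+N_{\mathcal X}$, where $N_{\mathcal X}$ is the normal cone operator. With a multiplier $y\in R^m$, the problem is to find $u^*=(x^*,y^*)$ such that
$$A^\top y^*\in T(x^*),\qquad Ax^*=b.\tag{2}$$

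The *direct extension* of ADM visits the blocks in turn. Write $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_p^k)$. For $i=1,\dots,p$, the method finds $x_i^{k+1}\in\mathcal X_i$ such that
$$(x_i'-x_i^{k+1})^\top\{f_i(x^{k,i})-A_i^\top[y^k-\beta(Ax^{k,i}-b)]+r_i(x_i^{k+1}-x_i^k)\}\ge0\quad\forall x_i'\in\mathcal X_i,\tag{3}$$
and then it sets
$$y^{k+1}=y^k-\beta(Ax^{k+1}-b).\tag{4}$$
Here $\beta>0$ and $r_i\ge0$, and the classical choice is $r_i=0$. For separable problems with two blocks, convergence is classical [2]. For three blocks, Chen, He, Ye and Yuan [5] showed that the method can diverge, and that it converges if one of the products $A_1^\top A_2$, $A_2^\top A_3$, $A_1^\top A_3$ vanishes.

The usual remedy is a correction step. Sun and Liu [1] treat $x$ as one block, admit an error $\xi^k$ in its subproblem, and add $\xi^k/r$ to the result. This is a step of the type introduced in [3,4]. Their method has two notable features: the error is *chosen* to make the subproblem easy, and only part of the iterate is corrected, since (4) is left as it is. Other corrections are back substitution [6], an extragradient step on one block and the multiplier [15], and extrapolation in a cyclic sweep [16].

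Multi-block convergence is also known under strong convexity [7], under an error bound with a small multiplier step [8], and for sequential consensus over a network [14]. Further approaches use sufficiently large proximal terms in Jacobi or mixed sweeps [9,10], symmetric sweeps over quadratic blocks [11], random orders for linear systems [12], or several multipliers [13].

The two features of [1] suggest two questions. Which blocks really need a correction? Can the error of a sequential sweep be chosen so that no block needs one?

We answer both in terms of two graphs on $\{1,\dots,p\}$. A problem has *constraint graph* $G$ if $A_i^\top A_j=0$ whenever $i\ne j$ are not adjacent in $G$. It has *mapping graph* $G_f$ if $f_i$ is independent of $x_j$ whenever $i\neq j$ are not adjacent in $G_f$. Suppose that (2) is solvable and that, for each $i$, either $r_i>0$ or $A_i$ has full column rank. We prove the following.

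1. The direct extension converges for all separable problems with constraint graph $G$ if and only if $G$ is consistently ordered (Corollary 4.1). This notion comes from Young's theory of successive overrelaxation [17]. On three vertices only the triangle fails it, which accounts for both results of [5].
2. For separable $f$, arbitrary $A$ and any $r_i>0$, the method converges if $x_j^k$ in the $i$-th subproblem is replaced by $x_j^{k+1-(j-i)}$ for $j>i$ (Theorem 3.1). No correction, relaxation or restriction on $\beta$ is needed, and these delays are the shortest possible (Corollary 4.1).
3. For Lipschitz $f$ and $r_i>0$, convergence can be guaranteed in some order by modifying only the blocks in a set $C$ if and only if $C$ is a vertex cover of $G_f$ and $G-C$ is bipartite (Theorem 4.3).

We also give a criterion for an individual matrix $A$ (Theorem 4.2). To our knowledge, these characterizations and the delayed method are new.

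Section II collects definitions and assumptions. Section III presents the method and proves its convergence, and Section IV shows that the conditions are necessary. Section V works out an example, and Section VI concludes.

## II. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|x\|_Q^2=x^\top Qx$. We put $R=\operatorname{diag}(r_1I,\dots,r_pI)$ and, for any sequence, $\delta w^k=w^k-w^{k-1}$. The residual of (2) is
$$\operatorname{Res}(x,y)=\|Ax-b\|+\operatorname{dist}(A^\top y,T(x)).$$

A family of *delays* consists of integers $d_{ij}\ge1$ for $i<j$, and we set $d_{ji}=-d_{ij}$. A *level function* for $(G,d)$ is a map $h:\{1,\dots,p\}\to\{1,\dots,H\}$, for some $H$, such that
$$h_j-h_i=d_{ij}\quad\text{for every edge }\{i,j\}\text{ of }G.\tag{5}$$
For $d_{ij}=j-i$, every graph has the level function $h_i=i$.

The numbered graph $G$ is *consistently ordered* if it has a level function for the unit delays, $d_{ij}=1$ for $i<j$. Forests with any numbering and rectangular grids with lexicographic numbering are consistently ordered. A four-cycle numbered cyclically is not.

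**Lemma 2.1.** A level function exists if and only if $\sum_{\nu=1}^q d_{i_\nu i_{\nu+1}}=0$ for every cycle $i_1,\dots,i_q,i_{q+1}=i_1$ of $G$. In particular, a consistently ordered graph is bipartite.

*Proof.* Summing (5) around a cycle gives necessity. Conversely, choose a root in each component and sum the delays along a path from the root to $i$. The result is independent of the path, and adding a constant makes all values positive. For unit delays, the sum around an odd cycle is odd. ∎

**Lemma 2.2.** Let $B_0$ be Hermitian, positive semidefinite and singular, and let the columns of $V$ be an orthonormal basis of its kernel. Let the matrix $M(\zeta,\varepsilon)$ be holomorphic near $(\zeta_0,0)$, where $\operatorname{Re}\zeta_0>0$ and $\zeta_0$ is an isolated zero of $\det V^*M(\zeta,0)V$. Then for every small $\varepsilon>0$ there is $\zeta$ with
$$\det(B_0+\varepsilon^2M(\zeta,\varepsilon))=0,\qquad 0<|1-\varepsilon\zeta|<1.$$

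*Proof.* Use an orthonormal eigenbasis of $B_0$, and divide the rows belonging to the kernel by $\varepsilon^2$. As $\varepsilon\to0$, the resulting determinant converges uniformly near $\zeta_0$ to $c\det V^*M(\zeta,0)V$, where $c>0$ is the product of the nonzero eigenvalues of $B_0$. Hurwitz's theorem gives zeros $\zeta(\varepsilon)\to\zeta_0$. They satisfy $|1-\varepsilon\zeta(\varepsilon)|^2=1-2\varepsilon\operatorname{Re}\zeta_0+o(\varepsilon)$. ∎

All problems considered below satisfy the following conditions.

**Assumption**

(A1) Problem (2) has a solution.

(A2) The mapping $f$ is continuous and monotone on $R^n$.

(A3) For each $i$, either $r_i>0$ or $A_i$ has full column rank.

The convergence proofs use only that each $N_{\mathcal X_i}$ is maximal monotone. It may therefore be replaced by any maximal monotone operator, provided that $f(x)$ in (14) is read as any element of $T(x)$. In particular, the results cover $\min\{\sum_i\theta_i(x_i)\mid Ax=b\}$ for closed proper convex functions $\theta_i$.

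## III. ALGORITHM AND GLOBAL CONVERGENCE

We allow errors $\xi_i^k$ under a weighted form of the criterion of [1]. It requires $\xi_i^k=0$ when $r_i=0$, and
$$\sum_{i:\,r_i>0}\frac{\|\xi_i^k\|^2}{r_i}\le v^2\|\hat x^k-x^{k+1}\|_R^2,\qquad v\in[0,1),\tag{6}$$
where $\hat x^k$ is the proximal center.

**The Delayed ADM**

*Step 0.* Choose $\beta>0$, $r_i\ge0$, $v\in[0,1)$, delays $d_{ij}$ and a point $(x^0,y^0)$. Put $\hat x^0=x^0$ and $x^k=x^0$ for $k<0$. Set $k:=0$.

*Step 1.* For $i=1,\dots,p$, find $x_i^{k+1}\in\mathcal X_i$ such that
$$(x_i'-x_i^{k+1})^\top\{f_i(x^{k+1})+\xi_i^k-A_i^\top(y^k-\beta\rho_i^{k+1})+r_i(x_i^{k+1}-\hat x_i^k)\}\ge0\quad\forall x_i'\in\mathcal X_i,\tag{7}$$
where the errors satisfy (6) and
$$\rho_i^{k+1}=\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^{k+1-d_{ij}}-b.$$

*Step 2.* Compute $y^{k+1}$ by (4). Put $\hat x_i^{k+1}=x_i^{k+1}+\xi_i^k/r_i$ if $r_i>0$, and $\hat x_i^{k+1}=x_i^{k+1}$ otherwise.

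*Step 3.* Increase $k$ by one and return to Step 1.

**Remark 3.1.** For separable $f$ we may take $\xi^k=0$, and we then call the method *exact*. By (A3), each subproblem is a strongly monotone VI in $x_i$ alone. Moreover $\hat x^k=x^k$, so nothing is corrected. The exact method with unit delays is the direct extension (3)–(4). For $p=1$ and $r_1>0$, the Delayed ADM is the method of [1].

**Remark 3.2.** The delays $d_{ij}=j-i$ do not require storing old sweeps. With $w_{p+1}^k=0$ and $w_i^0=\sum_{j\ge i}A_jx_j^0$, we have
$$\rho_i^{k+1}=\sum_{j\le i}A_jx_j^{k+1}+w_{i+1}^k-b,\qquad w_i^{k+1}=A_ix_i^{k+1}+w_{i+1}^{k}.$$
The direct extension is the same recursion with $w_{i+1}^{k+1}$ as the last term. The two methods differ in one superscript.

In the rest of this section, the problem has constraint graph $G$, and $h$ is a level function for $(G,d)$. Condition (7) says that $g^{k+1}\in T(x^{k+1})$, where
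$$g_i^{k+1}=A_i^\top(y^k-\beta\rho_i^{k+1})+r_i(\hat x_i^k-\hat x_i^{k+1}).\tag{8}$$
By (4),
$$g_i^{k+1}-A_i^\top y^{k+1}=\beta\sum_{j>i}A_i^\top A_j(x_j^{k+1}-x_j^{k+1-d_{ij}})+r_i(\hat x_i^k-\hat x_i^{k+1}).\tag{9}$$

Our first lemma concerns only the linear relations (4) and (8). For arbitrary sequences $x^k,\hat x^k,y^k$, define
$$a_l^k=\sum_{i:\,h_i=l}A_ix_i^k,\qquad s_l^k=\sum_{j=l}^Ha_j^{k-(j-l)},\qquad E_k=\frac{\|y^k\|^2}{\beta}+\|\hat x^k\|_R^2+\beta\sum_{l=2}^H\|s_l^k\|^2.\tag{10}$$
Empty sums are zero. Note that $s_l^{k+1}=a_l^{k+1}+s_{l+1}^k$.

**Lemma 3.1.** If (4) and (8) hold at step $k$ with $b=0$, then
$$2\langle x^{k+1},g^{k+1}\rangle=E_k-E_{k+1}-\beta\|s_1^{k+1}\|^2-\|\hat x^k-x^{k+1}\|_R^2+\|\hat x^{k+1}-x^{k+1}\|_R^2.$$

*Proof.* For $l=h_i$ we have
$$A_i^\top\rho_i^{k+1}=A_i^\top(a_1^{k+1}+\dots+a_l^{k+1}+s_{l+1}^k).\tag{11}$$
Indeed, a block $j\ne i$ that is not adjacent to $i$ contributes zero to both sides. Block $i$ and its earlier neighbors occur on both sides with superscript $k+1$. A later neighbor $j$ occurs in $s_{l+1}^k$ with superscript $k+1-(h_j-h_i)=k+1-d_{ij}$.

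It follows that
$$\begin{aligned}2\sum_i\langle A_ix_i^{k+1},\rho_i^{k+1}\rangle&=\|Ax^{k+1}\|^2+\sum_{l=1}^H\big(\|a_l^{k+1}\|^2+2\langle a_l^{k+1},s_{l+1}^k\rangle\big)\\&=\|Ax^{k+1}\|^2+\sum_{l=1}^H\big(\|s_l^{k+1}\|^2-\|s_{l+1}^k\|^2\big).\end{aligned}$$
By (4),
$$2\langle Ax^{k+1},y^k\rangle-\beta\|Ax^{k+1}\|^2=(\|y^k\|^2-\|y^{k+1}\|^2)/\beta.$$
Finally,
$$2\langle x^{k+1},R(\hat x^k-\hat x^{k+1})\rangle=\|\hat x^k\|_R^2-\|\hat x^{k+1}\|_R^2-\|\hat x^k-x^{k+1}\|_R^2+\|\hat x^{k+1}-x^{k+1}\|_R^2.$$
Take the inner product of (8) with $2x^{k+1}$ and insert these three identities. ∎

For $u=(x,y)$ with $Ax=b$, let $E_k(u)$ be the quantity (10) formed from $x^k-x$, $\hat x^k-x$ and $y^k-y$. From now on, $a_l^k$ and $s_l^k$ are formed from $x^k-x^*$ for a solution $u^*$. We also put $e^k=Ax^k-b=\sum_la_l^k$ and
$$D_k=\beta\|e^k\|^2+\|\delta x^k\|_R^2+\beta\sum_{l=2}^H\|\delta s_l^k\|^2,\qquad k\ge1.$$

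**Lemma 3.2.** For every solution $u^*$ and every $k\ge0$,
$$E_{k+1}(u^*)+\beta\|s_1^{k+1}\|^2+(1-v^2)\|\hat x^k-x^{k+1}\|_R^2\le E_k(u^*).\tag{12}$$
For the exact method one may take $v=0$, and moreover
$$D_{k+1}\le D_k\quad(k\ge1).\tag{13}$$

*Proof.* The sequences $x^k-x^*$, $\hat x^k-x^*$, $y^k-y^*$ and $g^k-A^\top y^*$ satisfy the hypothesis of Lemma 3.1. The left side of the identity is nonnegative because $T$ is monotone. Together with (6), this gives (12).

For the exact method and $k\ge1$, apply the same argument to $\delta x^k$, $\delta\hat x^k=\delta x^k$, $\delta y^k$ and $\delta g^k$. For these sequences the quantity $E_k$ in (10) equals $D_k$. ∎

**Theorem 3.1.** Suppose that (A1)–(A3) hold and that $(G,d)$ has a level function. This is the case for every matrix $A$ if $d_{ij}=j-i$. Let $\beta>0$ be arbitrary.

(i) The averages $\bar x^k=\frac1k\sum_{t=1}^kx^t$ satisfy, for all $u=(x,y)\in S\times R^m$,
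$$(\bar x^k-x)^\top f(x)-y^\top(A\bar x^k-b)\le\frac{E_0(u)}{2k},\qquad\|A\bar x^k-b\|\le\frac2k\sqrt{\frac{E_0(u^*)}\beta}.\tag{14}$$

(ii) If all $r_i>0$, then $(x^k,y^k)$ converges to a solution of (2).

(iii) If all $r_i>0$ and the method is exact, then $\operatorname{Res}(x^k,y^k)=o(1/\sqrt k)$.

*Proof.* (i) Apply Lemma 3.1 to the sequences shifted by $u$. Since $f(x)\in T(x)$, monotonicity and (6) give
$$2\langle x^{t+1}-x,f(x)-A^\top y\rangle\le E_t(u)-E_{t+1}(u).$$
Summation proves the first bound. The second follows from $A\bar x^k-b=(y^0-y^k)/(\beta k)$ and $\|y^k-y^*\|^2\le\beta E_0(u^*)$.

(ii) By (12), the sequences $\hat x^k$ and $y^k$ are bounded, while $s_1^k$ and $\hat x^k-x^{k+1}$ are square summable. By (6), so is $\hat x^k-x^k$, and hence so is $\delta x^k$. The vector $e^k-s_1^k$ is a fixed linear function of $\delta x^k,\dots,\delta x^{k-H+1}$, so $e^k$ is square summable too. Now (9) gives $g^k-A^\top y^k\to0$.

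The graph of $T$ is closed, so a cluster point $u^\infty$ of the bounded sequence $(x^k,y^k)$ solves (2). Since $\delta x^k\to0$ and $\hat x^k-x^k\to0$, we have $E_k(u^\infty)\to0$ along the corresponding subsequence. By (12), the whole sequence $E_k(u^\infty)$ tends to zero. Thus $(x^k,y^k)\to u^\infty$.

(iii) The proof of (ii) shows that $\sum D_k<\infty$. With (13), this gives $D_k=o(1/k)$. Hence $e^k$ and $\delta x^k$ are $o(1/\sqrt k)$, and (9) finishes the proof. ∎

For unit delays the proximal terms can be dropped. Inequality (12) alone does not show this, because it then controls only the delayed residual $s_1^k$. We use monotonicity a second time, with a different weight on each level. For two blocks this reduces to the familiar argument, and the use of (13) for a rate follows [18,9].

**Lemma 3.3.** Let $f$ be separable, let $G$ be consistently ordered, and consider the direct extension. Put $t_l^k=\sum_{j\ge l}a_j^k$, $q_l^k=\sum_{i:\,h_i=l}r_i\|\delta x_i^k\|^2$ and
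$$\Psi_k=\frac{\|y^k-y^*\|^2}\beta+\|x^k-x^*\|_R^2+\sum_{l=2}^H\Big(\beta\|t_l^k\|^2+\beta(l-2)\|\delta s_l^k\|^2+(l-1)q_l^k\Big).$$
Then $\Psi_{k+1}+D_{k+1}\le\Psi_k$ for all $k\ge1$.

*Proof.* Edges join consecutive levels only. Hence $a_l^k\perp a_j^{k'}$ whenever $|l-j|\ge2$, for all $k,k'$. We use this repeatedly, with $a_0^k=a_{H+1}^k=0$.

By separability, $\langle\delta x_i^{k+1},\delta g_i^{k+1}\rangle\ge0$ for each $i$. Sum over the blocks of level $l$, and use (8), (11), $\delta y^k=-\beta e^k$ and the inequality $2\langle w,w-w'\rangle\ge\|w\|^2-\|w'\|^2$. This gives
$$2\langle\delta a_l^{k+1},a_{l-1}^{k+1}+a_l^{k+1}+a_{l+1}^k\rangle+2\langle\delta a_l^{k+1},\delta a_{l+1}^k\rangle+\frac{q_l^{k+1}-q_l^k}\beta\le0.\tag{15}$$
Define
$$\pi_l^k=\|a_l^k\|^2+2\langle a_l^k,a_{l+1}^k\rangle=\|t_l^k\|^2-\|t_{l+1}^k\|^2,\qquad c_l=2\langle a_l^{k+1},\delta a_{l+1}^{k+1}\rangle,$$
so that $c_0=c_H=0$. Expanding the first term of (15) shows that it equals
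$$\pi_l^{k+1}-\pi_l^k+c_{l-1}-c_l+\|\delta a_l^{k+1}\|^2.$$
Also,
$$\|\delta a_l^{k+1}\|^2+2\langle\delta a_l^{k+1},\delta a_{l+1}^k\rangle=\|\delta s_l^{k+1}\|^2-\|\delta s_{l+1}^k\|^2.$$
Multiplying (15) by $l-1$ and summing over $l$, we obtain
$$\sum_{l=1}^Hc_l+\sum_{l=2}^H\Big(\|t_l^{k+1}\|^2-\|t_l^k\|^2+(l-1)\|\delta s_l^{k+1}\|^2-(l-2)\|\delta s_l^k\|^2+(l-1)\frac{q_l^{k+1}-q_l^k}\beta\Big)\le0.\tag{16}$$
Next,
$$c_l=\pi_l^{k+1}-\big(\|a_l^{k+1}\|^2+2\langle a_l^{k+1},a_{l+1}^k\rangle\big)=\pi_l^{k+1}-\big(\|s_l^{k+1}\|^2-\|s_{l+1}^k\|^2\big),$$
and therefore
$$\sum_{l=1}^Hc_l=\|e^{k+1}\|^2-\sum_{l=1}^H\|s_l^{k+1}\|^2+\sum_{l=2}^H\|s_l^k\|^2.$$
Now add $\beta$ times (16) to (12) with $v=0$. All terms $\|s_l^k\|^2$ and $\|s_l^{k+1}\|^2$ cancel, and the assertion remains. ∎

**Theorem 3.2.** Suppose that (A1)–(A3) hold, $f$ is separable and $G$ is consistently ordered with $H$ levels. Let $\beta>0$ and $r_i\ge0$. Then the direct extension (3)–(4) converges to a solution of (2). Moreover, $\operatorname{Res}(x^k,y^k)=o(1/\sqrt k)$ and
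$$\beta\|Ax^{k+1}-b\|^2\le D_{k+1}\le\frac{12H\,E_0(u^*)}k\quad(k\ge1).$$

*Proof.* Lemma 3.3 and (13) give $kD_{k+1}\le\Psi_1$ and $D_k=o(1/k)$.

To bound $\Psi_1$, write $E_0=E_0(u^*)$. Separating even and odd levels gives $\|t_l^1\|^2\le2\sum_{j\ge2}\|a_j^1\|^2$ for $l\ge2$. Since $a_j^1=s_j^1-s_{j+1}^0$ and $E_1(u^*)\le E_0$, we get $\beta\|t_l^1\|^2\le8E_0$. The triangle inequality gives $D_1\le4E_0$. Hence
$$\Psi_1\le E_0+8(H-1)E_0+(H-1)D_1\le12HE_0.$$

By (9),
$$g_i^k-A_i^\top y^k=\beta A_i^\top\delta a_{h_i+1}^k-r_i\delta x_i^k.$$
For $l\ge2$ we have $\delta a_l^k=\delta s_l^k-\delta s_{l+1}^{k-1}=o(1/\sqrt k)$. This proves the residual estimate.

Different blocks of one level are orthogonal, so
$$\sum_i\|A_i(x_i^k-x_i^*)\|^2=\sum_l\|s_l^k-s_{l+1}^{k-1}\|^2,\qquad\sum_i\|A_i\delta x_i^k\|^2=\sum_l\|\delta s_l^k-\delta s_{l+1}^{k-1}\|^2.\tag{17}$$
By (12), $E_k(u^*)$ is bounded and $s_1^k\to0$. With $D_k\to0$, (17) and (A3), it follows that $(x^k,y^k)$ is bounded and $\delta x^k\to0$. As in Theorem 3.1, a cluster point $u^\infty$ is a solution and $E_k(u^\infty)\to0$. The first identity in (17), taken with $u^*=u^\infty$, and (A3) now give $(x^k,y^k)\to u^\infty$. ∎

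## IV. NECESSITY OF THE CONDITIONS

Without a level function, the method fails on a nonsingular linear system. No proximal parameters or multiplier step size fixed in advance can prevent this.

**Theorem 4.1.** Suppose that $(G,d)$ has no level function. Fix $\beta>0$, $r_i\ge0$ and $\gamma>0$, and replace (4) by $y^{k+1}=y^k-\gamma\beta(Ax^{k+1}-b)$. Then there is a problem with constraint graph $G$ and
$$f=0,\quad b=0,\quad\mathcal X_i=R^2,\quad A_i^\top A_i=I,\quad A\text{ nonsingular},$$
on which the exact method satisfies $\limsup_k\|x^k\|^{1/k}>1$ for $x^0=0$ and almost every $y^0$.

*Proof.* By Lemma 2.1, there is a cycle $i_1,\dots,i_q$, $q\ge3$, with $\kappa=\sum_\nu d_{i_\nu i_{\nu+1}}\ne0$. Give each block outside the cycle its own constraint $x_i=0$. These blocks do not interact with the cycle, and we disregard them. Identify $R^2$ with $\mathbb C$, so that transposition becomes conjugate transposition.

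Let $\varphi=\pi/(2q)$. Let $B_0$ be the Hermitian $q\times q$ matrix with unit diagonal, with
$$(B_0)_{i_\nu i_{\nu+1}}=\overline{(B_0)_{i_{\nu+1}i_\nu}}=-\frac{e^{\mathrm i\varphi}}{2\cos\varphi},$$
and with all other entries zero. In the order of the cycle it is circulant, with eigenvalues
$$1-\frac{\cos(\varphi+2\pi j/q)}{\cos\varphi},\qquad j=0,\dots,q-1.$$
Thus $B_0$ is positive semidefinite, and its kernel is spanned by $V=q^{-1/2}(1,\dots,1)^\top$. For $0<\varepsilon<1$ put
$$B=(1-\varepsilon^2)B_0+\varepsilon^2I,\qquad A=B^{1/2}.$$
The columns of $A$ satisfy $A_i^*A_j=B_{ij}$, so the problem has the required form.

Take $x^0=0$, so that $y^k=y^0-\gamma\beta\sum_{t=1}^kAx^t$. The subproblems say that $g^{k+1}=0$. Multiply these equations by $z^{k+1}$ and sum. The power series $X(z)=\sum_{k\ge1}x^kz^k$ then satisfies
$$\beta P(z)X(z)=zA^*y^0,\qquad P(z)=(\gamma z+1-z)B+(1-z)^2W(z).\tag{18}$$
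Here $W$ is upper triangular in the order of the sweep, with
$$W_{ii}=r_i/\beta,\qquad W_{ij}(z)=-(1+z+\dots+z^{d_{ij}-1})B_{ij}\quad(i<j).$$
At $z=1$ and $\varepsilon=0$,
$$\mu:=V^*WV=\frac1q\Big(\sum_\nu\frac{r_{i_\nu}}\beta+\frac12\sum_\nu|d_{i_\nu i_{\nu+1}}|+\frac{\mathrm i}2\,\kappa\tan\varphi\Big),$$
which is not real. For $z=1-\varepsilon\zeta$ we have
$$\frac{P(z)}{\gamma z+1-z}=B_0+\varepsilon^2M(\zeta,\varepsilon),\qquad M=I-B_0+\frac{\zeta^2W(z)}{\gamma z+1-z},$$
and $V^*M(\zeta,0)V=1+\mu\zeta^2/\gamma$. Since $\mu$ is not real, one of the two zeros of this polynomial has positive real part. By Lemma 2.2, we can fix $\varepsilon$ so that $P(z_0)$ is singular for some $z_0$ with $0<|z_0|<1$.

If $\limsup\|x^k\|^{1/k}<1/|z_0|$, then $X$ converges at $z_0$, and (18) puts $A^*y^0$ in the range of $P(z_0)$. Since $A$ is nonsingular, this confines $y^0$ to a proper subspace. ∎

**Corollary 4.1.** Fix $G$, $\beta>0$ and $r_i\ge0$. Consider all separable problems with constraint graph $G$ that satisfy (A1)–(A3), and all starting points.

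(i) The direct extension converges in all these cases if and only if $G$ is consistently ordered.

(ii) If all $r_i>0$, the exact Delayed ADM converges in all these cases if and only if $(G,d)$ has a level function. For the complete graph, this forces $d_{ij}\ge j-i$ for all $i<j$.

*Proof.* Combine Theorems 3.1, 3.2 and 4.1. On the complete graph, (5) gives $h_{i+1}\ge h_i+1$ for each $i<p$, and hence $d_{ij}=h_j-h_i\ge j-i$. ∎

These statements concern all matrices with a given graph. For one matrix, the obstruction is a skew-symmetric form on its kernel. Let $U$ be the strictly upper block triangular part of $A^\top A$. The symmetrization in part (i) below is related to Xu's condition on mixing matrices [10].

**Theorem 4.2.** Fix $A$ and $\beta>0$, and consider the direct extension with $R=rI$, $r>0$.

(i) Suppose that $x^\top Ux'=x'^\top Ux$ for all $x,x'\in\ker A$. Then there is $r_0(A,\beta)$ such that, for $r>r_0$, the method converges for every separable problem with matrix $A$ that satisfies (A1) and (A2).

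(ii) Otherwise, for every $r>0$ there is a solvable problem with blocks $A_i\otimes I_2$ and a separable linear monotone mapping on which the iterates are unbounded for some starting point.

The hypothesis of (i) holds for $A$ exactly when it holds for $A\otimes I_2$. For the latter matrix it is therefore necessary and sufficient.

*Proof.* Equation (9) now reads
$$g^{k+1}=A^\top y^{k+1}+(\beta U-rI)\delta x^{k+1}.\tag{19}$$

(i) Let $\Pi$ be the orthogonal projector onto $\ker A$. By hypothesis, $Z=\Pi U+U^\top\Pi-\Pi U\Pi$ is symmetric and $\Pi Z=\Pi U$. Hence $U=Z+A^\top Y$ for some matrix $Y$. Put $Q=rI-\beta Z$, and take $r$ so large that $Q'=Q-\beta Y^\top Y$ is positive definite.

Insert (19) into $\langle x^{k+1}-x^*,g^{k+1}-A^\top y^*\rangle\ge0$. This shows that $\|x^k-x^*\|_Q^2+\|y^k-y^*\|^2/\beta$ decreases at step $k$ by at least
$$\beta\|e^{k+1}-Y\delta x^{k+1}\|^2+\|\delta x^{k+1}\|_{Q'}^2.$$
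Thus the iterates are bounded, $\delta x^k\to0$ and $e^k\to0$. By (19), a cluster point is a solution. The same decrease, applied with this solution, gives convergence.

(ii) Identify the doubled space with $\mathbb C^n$. Let $\Lambda$ be the block diagonal part of $A^\top A$, and put $N=rI+\beta\Lambda/2$. Take $\mathcal X=\mathbb C^n$, $b=0$ and $f(x)=\mathrm i\varepsilon Nx$. This mapping is separable and skew, hence monotone, and $(0,0)$ is a solution.

Let $z=1-\varepsilon\zeta\notin\{0,1\}$. By (4) and (19), the sequences $x^k=z^{-k}x$ and $y^k=-\beta z^{-k}Ax/(1-z)$ form a run of the method whenever
$$\big[\beta A^\top A+\varepsilon^2\big(\zeta^2(rI-\beta U)+\mathrm i\zeta N\big)\big]x=0.\tag{20}$$
Let the columns of $V$ be a real orthonormal basis of $\ker A$. Since $V^\top(\Lambda+U+U^\top)V=0$,
$$V^\top(rI-\beta U)V=N_0-K,\qquad N_0=V^\top NV,\quad K=\tfrac\beta2V^\top(U-U^\top)V.$$
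Here $N_0$ is positive definite, and $K$ is real, skew and nonzero. So $N_0^{-1}K$ has an eigenvalue $\mathrm i\lambda$ with $\lambda>0$. The nonzero polynomial $\det(\zeta^2(N_0-K)+\mathrm i\zeta N_0)$ therefore vanishes at $\zeta_0=(\lambda-\mathrm i)/(1+\lambda^2)$. Lemma 2.2 gives a solution $x\ne0$ of (20) with $0<|z|<1$. ∎

We can now say which blocks need correction. Given a set $C$ of blocks, a *$C$-modified ADM* visits the blocks in some fixed order and then applies (4). It treats every block outside $C$ by the plain step (3). For $i\in C$, it may produce $x_i^{k+1}\in\mathcal X_i$ by any rule.

**Theorem 4.3.** Fix graphs $G$ and $G_f$, a set $C$, numbers $L,\beta>0$, and $r_i>0$ for $i\notin C$. The following are equivalent.

(a) Some $C$-modified ADM converges to a solution, from every starting point, for every problem with constraint graph $G$, mapping graph $G_f$ and $L$-Lipschitz $f$ that satisfies (A1) and (A2).

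(b) Every edge of $G_f$ has an endpoint in $C$, and $G-C$ is bipartite.

*Proof.* Assume (b), and let $J_1,J_2$ be the color classes of $G-C$. Number the blocks of $C$ first, as $1,\dots,c$, then those of $J_1$, and then those of $J_2$. Put $h_i=i$ on $C$, $h_i=c+1$ on $J_1$ and $h_i=c+2$ on $J_2$. For $i<j$, let $d_{ij}=h_j-h_i$ if $i\in C$, and $d_{ij}=1$ otherwise. An edge of $G$ whose earlier endpoint is outside $C$ joins $J_1$ to $J_2$, so $h$ is a level function.

For $i\notin C$, the mapping $f_i$ depends only on $x_i$ and on blocks of $C$, which have already been updated. Hence (3) is (7) with $\xi_i^k=0$.

For $i\in C$, take $\xi_i^k=f_i(\hat x^k)-f_i(x^{k+1})$, as in [1,4]. Then (7) involves only $x_i^{k+1}$ and known vectors. Choose $\underline r>0$ with $\underline r\le r_i$ for all $i\notin C$. On $C$ put $r_i=\bar r:=\max\{\underline r,4L^2/\underline r\}$. Then
$$\sum_{i\in C}\frac{\|\xi_i^k\|^2}{\bar r}\le\frac{L^2}{\bar r}\|\hat x^k-x^{k+1}\|^2\le\frac14\|\hat x^k-x^{k+1}\|_R^2.$$
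So (6) holds with $v=1/2$, and Theorem 3.1 gives (a).

Conversely, suppose that $G_f$ has an edge $\{i,j\}$ outside $C$. We use the standard bilinear example, see e.g. [19]. Take $A=0$, $b=0$, scalar unconstrained blocks $x_i,x_j$, and $f_i=Lx_j$, $f_j=-Lx_i$. For all other blocks take $\mathcal X_l=\{0\}$ and $f_l=0$. Every solution has $x=0$. One sweep acts on $(x_i,x_j)$ as a product of two shears, which has determinant one. Hence not all orbits tend to zero, and (a) fails.

Finally, suppose that $G-C$ contains an odd cycle. In any order, the sum of its signed unit delays is nonzero. In the problem constructed for this cycle in Theorem 4.1, the other blocks have no influence on the cycle. The iterates therefore diverge whatever rules are used on $C$. ∎

Thus, for separable problems, the least number of blocks that must be modified equals the least number of vertices whose removal makes $G$ bipartite. For the complete graph with $p\ge2$, this number is $p-2$.

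## V. NUMERICAL RESULTS

We illustrate the effect of the delay on the counterexample of [5], whose rates can be computed directly. It has three scalar blocks, $f=0$, $b=0$, $\mathcal X=R^3$ and
$$A=\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix}.$$
Take all $r_i=0$, $x^0=0$ and $\gamma=1$. By (18), the iterates are combinations of the modes $z^{-k}$, where $z$ runs over the zeros of $\det P(z)$. These zeros do not depend on $\beta$. Table I lists the determinant, with $\omega=1-z$, and the rounded values of $1/|z|$ for the two conjugate pairs of zeros.

TABLE I. GROWTH FACTORS PER SWEEP

| Method | $\det P(z)$ | Growth factors |
|---|---|---|
| Direct extension | $1+21\omega^2+140\omega^4$ | 1.0278, 0.9044 |
| Delays $d_{ij}=j-i$ | $1+31\omega^2-10\omega^3+140\omega^4$ | 0.9723, 0.9561 |

The factor 1.0278 is the one found in [5]. The only change in the second row is that block 1 reads $x_3^{k-1}$ in place of $x_3^k$. On this example, that change turns exponential divergence into linear convergence.

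## VI. CONCLUSION

Under (A1)–(A3), consistent ordering is exactly the condition on the constraint graph that guarantees convergence of the direct extension of ADM for separable monotone problems. For arbitrary constraints, the delays $j-i$ restore convergence without correction when the proximal parameters are positive, however small. When some proximal parameters vanish and the delays exceed one, our convergence guarantee is only the ergodic bound (14). For nonseparable Lipschitz mappings and positive proximal parameters, a set of modified blocks suffices in some order exactly when it meets all edges of the mapping graph and all odd cycles of the constraint graph.

## REFERENCES

[1] M. Sun and J. Liu, Inexact alternating direction method for variational inequality problems with linear equality constraints.

[2] D. Gabay, Applications of the method of multipliers to variational inequalities, in *Augmented Lagrangian Methods*, M. Fortin and R. Glowinski, eds., North-Holland, 1983.

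[3] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7, 1999.

[4] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38, 2000.

[5] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.* 155, 2016.

[6] B. He, M. Tao and X. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, *SIAM J. Optim.* 22, 2012.

[7] D. Han and X. Yuan, A note on the alternating direction method of multipliers, *J. Optim. Theory Appl.* 155, 2012.

[8] M. Hong and Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, *Math. Program.* 162, 2017.

[9] W. Deng, M.-J. Lai, Z. Peng and W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, *J. Sci. Comput.* 71, 2017.

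[10] Y. Xu, Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming, *SIAM J. Optim.* 28, 2018.

[11] X. Li, D. Sun and K.-C. Toh, A Schur complement based semi-proximal ADMM for convex quadratic conic programming and extensions, *Math. Program.* 155, 2016.

[12] R. Sun, Z.-Q. Luo and Y. Ye, On the efficiency of random permutation for ADMM and coordinate descent, *Math. Oper. Res.* 45, 2020.

[13] Y. Malitsky and M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, *Math. Program.* 201, 2023.

[14] E. Wei and A. Ozdaglar, Distributed alternating direction method of multipliers, *Proc. IEEE Conference on Decision and Control*, 2012.

[15] T. Lin, S. Ma and S. Zhang, An extragradient-based alternating direction method for convex minimization, arXiv:1301.6308.

[16] C. Song and J. Diakonikolas, Cyclic coordinate dual averaging with extrapolation, arXiv:2102.13244.

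[17] D. M. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76, 1954.

[18] B. He and X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.* 130, 2015.

[19] G. Gidel et al., Negative momentum for improved game dynamics, *Proc. AISTATS*, 2019.
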